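# The exact worst-case trade-off between deleted and added edges for k-anonymity and l-diversity against neighborhood attacks

Claude

*Autonomous unpublished manuscript*

**Abstract** A social network is k-anonymous against neighborhood attacks if the neighborhood of each vertex is isomorphic to those of at least $k-1$ others. Zhou and Pei enforce this requirement by adding edges, and leave open the model that also allows deletions. We determine the asymptotic worst-case cost in that model for unlabeled networks. For an explicit function $\tau$ and fixed $k$, every network with $m$ edges and growing average degree can be anonymized with at most $\delta m$ deletions and $(k-1)\tau(\delta)m$ additions, up to $o(m)$. No point of this curve can be improved on the random graph $G(n,p)$ with $n^{-1/2}\ll p\ll1$, even with fake vertices. On these graphs the minimum total number of edits is $(1/2+o(1))m$ for every $k$ from $2$ to $n$. The same costs hold there for l-diversity, for any feasible sensitive labels fixed in advance. The lower bound comes from showing that, up to negligible errors, each true edge kept in true triangles requires $k-1$ fake edges of its own.

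**Keywords** Privacy · Social network · k-Anonymity · l-Diversity · Lower bound · Random graph

## 1 Introduction

An adversary who knows how the friends of a victim are linked may recognize the victim in a network published without names. Zhou and Pei [16] counter this attack by adding edges until every neighborhood occurs at least $k$ times. They describe a model with both additions and deletions as desirable but open [16, Sect. 2.2]. How many fake edges can a publisher save by giving up some true ones?

### 1.1 Motivation example

Consider six people $1,\dots,6$ with friendships $12,13,23,34,45,56$. Person 3 is exposed as the only one with three friends, and person 6 as the only one with a single friend.

There are two quite different repairs. Adding the edge $46$ creates a second triangle and a symmetry that exchanges the two halves of the network. Deleting the edge $13$ instead leaves a path, in which a neighborhood reveals only a degree. Both results are 2-anonymous.

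Both repairs scale. In a large network with $m$ edges, a $k$-fold symmetry can be imposed with about $(k-1)m$ additions, and all triangles can be removed with at most $m/2$ deletions. One would hope to do much better than either, because anonymity asks only for local isomorphisms. We show that in the worst case a suitable combination of these two repairs is optimal.

### 1.2 Challenges

A lower bound has to overcome three difficulties.

The first is that an anonymous network need not have any global symmetry. Every regular bipartite graph is $n$-anonymous. It is therefore not enough to know that a random graph is far from symmetric.

The second is that the publisher chooses a separate isomorphism for each vertex. Together these maps can take order $m\log n$ bits to describe, which is at least the order of the entropy of the input. This defeats a direct union bound.

The third is that one fake edge appears in many neighborhoods and might help to disguise all of them. An exact constant requires ruling out such sharing.

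### 1.3 Contributions and organization

We give an anonymization method with a guarantee on every unlabeled network. For fixed $k$, we prove that its entire trade-off curve is asymptotically optimal on random networks whose average degree lies well above $\sqrt n$ and well below $n$. Three consequences follow for these networks.

- With additions only, as in [16], no method can use fewer than $(k-1-o(1))m$ fake edges.
- With both operations, hiding among $2$ people takes asymptotically as many edits as hiding among all $n$.
- With deletions only, almost every triangle must be destroyed.

Section 2 defines the problem and states the results. Section 3 reviews earlier work. Sections 4 and 5 give the constructions for k-anonymity and l-diversity. Section 6 proves the lower bound, and Sect. 7 concludes.

## 2 Problem definition

### 2.1 Preliminaries

A network is a simple graph $G$ with vertex set $V$, $n$ vertices, $m$ edges and maximum degree $\Delta$. We identify a graph with its edge set. The *neighborhood* of $v$ is the subgraph induced on its set of neighbors $N_G(v)$. Vertices are *equivalent* if their neighborhoods are isomorphic. A graph is *k-anonymous* if every equivalence class has at least $k$ members.

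A *release* of $G$ is any graph $H$ whose vertex set contains $V$. Its other vertices are *fake*. Its costs are
$$\operatorname{del}(H)=|G\setminus H|,\qquad \operatorname{add}(H)=|H\setminus G|.$$
Our constructions use no fake vertices, while our lower bound allows them. We ignore non-sensitive labels. Requiring isomorphisms to respect such labels can only raise the cost, so the lower bound also covers labeled networks.

In the random graph $G(n,p)$, each pair is an edge independently with probability $p$. We always assume
$$p\to0\quad\text{and}\quad np^2\to\infty. \tag{1}$$
An event holds *with high probability* (w.h.p.) if its probability tends to 1.

### 2.2 The trade-off curve

For $c\in[0,1/2]$, put
$$b=\sqrt{c(1-c)},\qquad a=1-b-c\ge0,\qquad g(c)=b^2+c^2+2ac.$$
We have $g(0)=0$, $g(1/2)=1/2$ and $g'(c)=(3-4c)\bigl(1-\sqrt{c/(1-c)}\bigr)$. Thus $g$ is an increasing bijection of $[0,1/2]$. For $\delta=g(c)$, define
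$$\tau(\delta)=a^2+2ab=(1-c)(1-2c),\qquad \nu(\delta)=2bc.$$
Then $\delta+\tau(\delta)+\nu(\delta)=1$. For $\delta>1/2$, set $\tau(\delta)=0$ and $\nu(\delta)=1/2$.

Since $(2bc)^2=4c^3(1-c)$ increases on $[0,1/2]$, the function $\nu$ is nondecreasing and at most $1/2$. It is also uniformly continuous. For every $\delta\ge0$,
$$\delta+\tau(\delta)\ge1/2. \tag{2}$$

**Table 1** Some points of the curve

| $(a,b,c)$ | $\delta$ | $\tau(\delta)$ |
|---|---|---|
| (1, 0, 0) | 0 | 1 |
| (0.6, 0.3, 0.1) | 0.22 | 0.72 |
| (0.4, 0.4, 0.2) | 0.36 | 0.48 |
| (0.16, 0.48, 0.36) | 0.4752 | 0.1792 |
| (0, 0.5, 0.5) | 0.5 | 0 |

### 2.3 The cost of k-anonymity

**Theorem 1** (Upper bound) *Let $2\le k\le n$ and $0\le\delta\le1/2$. Every network has a k-anonymous release $H$ without fake vertices such that*
$$\operatorname{del}(H)\le\delta m+O\bigl(n+k\sqrt{m\Delta}\bigr),\qquad \operatorname{add}(H)\le(k-1)\tau(\delta)m+O\bigl(n+k\sqrt{m\Delta}\bigr).$$
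*The implied constants are absolute.*

The error terms are $o(m)$ when $k$ is fixed and $m/n\to\infty$. Our main result is the converse.

**Theorem 2** (Lower bound) *Fix $k\ge2$ and $\varepsilon>0$, and let $G=G(n,p)$ satisfy (1). W.h.p., every k-anonymous release $H$ of $G$, with any number of fake vertices, satisfies*
$$\operatorname{add}(H)\ge\bigl((k-1)\tau(\delta)-\varepsilon\bigr)m,\qquad\text{where }\delta=\operatorname{del}(H)/m.$$

**Corollary 1** (Total number of edits) *Let $G=G(n,p)$ satisfy (1). W.h.p., simultaneously for all $2\le k\le n$, the minimum of $\operatorname{del}(H)+\operatorname{add}(H)$ over k-anonymous releases is $(1/2+o(1))m$.*

**Corollary 2** (Loss of triangles) *Under (1), w.h.p. every 2-anonymous spanning subgraph of $G(n,p)$ has $o(n^3p^3)$ triangles.*

For comparison, $G(n,p)$ itself has $(1/6+o(1))n^3p^3$ triangles w.h.p.

### 2.4 The cost of l-diversity

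Suppose that each vertex has a sensitive label. As in [16], a graph is *l-diverse* if no label occupies more than a $1/l$ fraction of any equivalence class. Without fake vertices this requires each label to occur at most $n/l$ times, and we call such a labeling *feasible*.

An l-diverse graph is l-anonymous, so Theorem 2 applies with $k=l$. That bound is attained.

**Theorem 3** (l-Diversity) *Fix $l\ge2$ and $\delta\in[0,1/2]$. Choose a feasible labeling, and then draw $G=G(n,p)$ satisfying (1). W.h.p., $G$ has an l-diverse release $H$ without fake vertices such that*
$$\operatorname{del}(H)\le(\delta+o(1))m,\qquad\operatorname{add}(H)\le\bigl((l-1)\tau(\delta)+o(1)\bigr)m.$$

## 3 Related work

Zhou and Pei [16] introduced the two requirements studied here, gave NP-hardness results, and designed greedy methods. Their worst-case guarantee is termination, possibly at the complete graph. Further hardness results for graph anonymization appear in Chester et al. [1]. Hardness concerns the time needed to find a good release. Our lower bound concerns its existence.

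Zou et al. [17] obtain the stronger property of k-automorphism by copying edges along a cyclic symmetry, which adds at most $(k-1)m$ edges. Liu and Terzi [13] obtain the weaker property of degree anonymity by grouping vertices in degree order. Our construction uses both ideas. With additions only and no fake vertices, a star already needs about $(k-1)m$ new edges. However, that example relies on one exceptional degree, and says nothing about nearly regular networks.

Romanini et al. [14] study when the neighborhoods in random network models are unique, and raise the question of how far a network is from anonymity. De Jong et al. [3] develop heuristics that anonymize by deleting edges. Gaudio and Mossel [7] and Huang and Tikhomirov [9] study reconstruction of $G(n,p)$ from its neighborhoods, where $p\approx n^{-1/2}$ is also the relevant scale. The random-graph results in these studies do not cover a publisher who may edit a constant fraction of the edges at will. We know of no earlier determination of the trade-off in Theorems 1 and 2.

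Erdős and Rényi [5] and Kim et al. [10] showed that random graphs are far from having symmetries. Our Lemma 4 is a union bound in that tradition. The greedy selection of a short description in Lemma 5 is in the spirit of Kleitman and Winston [11]. The new step is to extract such a description from unrelated neighborhood isomorphisms.

The function $\tau$ comes from extremal graph theory. Following Erdős et al. [4], Füredi and Maleki [6] found asymptotically the least number of edges lying in triangles in a graph of given density. Gruslys and Letzter [8] made this exact for large graphs. We use the theorem of [6] and its three-part extremal pattern. To transfer that theorem to random graphs, we use sparse regularity [12,15] and the counting theorem of Conlon et al. [2].

## 4 A k-anonymity method

The method makes one part of the network symmetric and keeps the other surviving edges out of triangles. For those edges, only degrees have to be matched.

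### 4.1 Equalizing degrees

Let $F$ be a bipartite graph on at most $n$ vertices, with each side divided into *blocks* of size $k$. Its *spread* $\operatorname{sp}(F)$ is the sum, over all vertices, of the absolute difference between the degree of the vertex and the mean degree of its block.

**Lemma 1** (Equalization) *At most $\operatorname{sp}(F)+5n$ edits between the two sides make the degree constant on every block.*

*Proof* We may assume that both sides are nonempty. We first make every block mean an integer. Choose a rooted tree on the blocks in which adjacent blocks lie on opposite sides. Process the non-root blocks, children before parents.

Suppose the degree sum of the current block is $r$ modulo $k$, with $0<r<k$. The $k^2$ pairs between the block and its parent include $r$ edges or $k-r$ non-edges. Delete the former or add the latter. At the end, the degree sum of the root is also divisible by $k$, because the two sides have equal degree sums. This phase uses at most $n$ edits, each raising the spread by at most 4.

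Now suppose a block has unequal degrees. It has a vertex $u$ above its mean and a vertex $u'$ below it. Some neighbor $y$ of $u$ is not adjacent to $u'$. Replacing $uy$ by $u'y$ costs two edits, preserves all means and lowers the spread by 2. Repeat until the spread is zero. □

### 4.2 Anonymizing a social network

Partition $V$ into $A,B,C,Z$, and divide each of $A,B,C$ into blocks of size $k$. The edges of $G$ that avoid $Z$ fall into three sets:

- $E_0$, the edges inside $A$ or between $A$ and $B$;
- $E_1$, the edges inside $B$, inside $C$, or between $A$ and $C$;
- $F$, the edges between $B$ and $C$.

**Lemma 2** (Three-part release) *There is a graph $H$ on $V$ in which the vertices of each block are equivalent, the vertices of $Z$ are isolated, and*
$$\operatorname{del}(H)\le|E_1|+\Delta|Z|+\operatorname{sp}(F)+5n,\qquad \operatorname{add}(H)\le(k-1)|E_0|+\operatorname{sp}(F)+5n.$$

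*Proof* Let $\sigma$ permute each block cyclically, and let $H_0=\bigcup_{i=0}^{k-1}\sigma^i(E_0)$. Obtain $F'$ from $F$ by Lemma 1, and put $H=H_0\cup F'$. The cost bounds are immediate.

The graph $H$ has no edge inside $B$, inside $C$, or between $A$ and $C$. Hence no edge of $F'$ lies in a triangle. The neighborhood of $v$ in $H$ is therefore its neighborhood in $H_0$ together with $\deg_{F'}(v)$ isolated vertices. Since $\sigma$ is an automorphism of $H_0$, the vertices of each block are equivalent. □

---

**Algorithm 1** Anonymization with a deletion budget

**Input:** a network $G$, an integer $k$, and the numbers $a,b,c$ associated with $\delta$;
**Output:** a k-anonymous release $H$;

1. place each vertex independently in $A$, $B$ or $C$ with probabilities $a$, $b$, $c$;
2. repeat Line 1 until $|E_0|\le\tau(\delta)m+2\sqrt{m\Delta}$ and $|E_1|\le\delta m+2\sqrt{m\Delta}$;
3. move fewer than $k$ vertices from each part to $Z$, making $|A|,|B|,|C|$ multiples of $k$;
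4. if $|Z|<k$, move $k$ more vertices from one nonempty part to $Z$;
5. cut $A$ into blocks arbitrarily, and cut $B$ and $C$ into blocks in order of degree in $F$;
6. return the graph of Lemma 2.

---

*Proof of Theorem 1* After Line 1, the expectations of $|E_0|$ and $|E_1|$ are $\tau(\delta)m$ and $\delta m$. Disjoint edges behave independently, so each variance is at most $m\Delta/2$. By Chebyshev's inequality, the test in Line 2 succeeds with probability at least $3/4$.

Line 4 is possible because $n\ge k$, and afterwards $k\le|Z|<3k$. Lines 3 and 4 do not enlarge $E_0$ or $E_1$. On each side of $F$, the degree ranges of the sorted blocks have total length at most $\Delta$. Thus $\operatorname{sp}(F)\le2k\Delta$. The theorem follows from Lemma 2 and $\Delta\le\sqrt{m\Delta}$. □

The expected number of rounds is at most $4/3$, and the remaining steps take polynomial time. No isomorphism test is needed.

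## 5 An l-diversity method

For l-diversity we choose the blocks before the parts.

*Proof of Theorem 3* List the vertices so that equal labels are consecutive, and deal them cyclically into $\lfloor n/l\rfloor$ groups. By feasibility, the labels within each group are distinct. Every group has at least $l$ members. The groups with more than $l$ members contain $O(l^2)$ vertices in total, and they form $Z$.

Use the other groups as blocks. Distribute them among $A,B,C$ so that these sets have sizes $an,bn,cn$, up to $O(l^2)$. This partition does not depend on $G$. By Chernoff's inequality, w.h.p.
$$|E_0|=(\tau(\delta)+o(1))m,\qquad |E_1|=(\delta+o(1))m,$$
and the degrees in $F$ are uniformly $(c+o(1))np$ on $B$ and $(b+o(1))np$ on $C$. Hence $\operatorname{sp}(F)=o(m)$, and Lemma 2 gives the stated costs. Each equivalence class of the release is a union of groups, so the release is l-diverse. □

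At $\delta=1/2$ we can even put all vertices in one class.

*Proof of Corollary 1* The lower bound follows from (2) and Theorem 2 with $k=2$, which is proved in Sect. 6. For the upper bound we construct a regular triangle-free graph on $V$. Such a graph is $n$-anonymous.

Choose $r\equiv2\pmod4$ with $|r-np/2|\le2$. If $n$ is odd, set aside $5r/2$ vertices, which is an odd number. Split them into five equal independent sets, and join cyclically consecutive sets completely. This component is $r$-regular and triangle-free, with $o(n)$ vertices and $o(m)$ edges.

Split the remaining vertices into equal sets $B$ and $C$, and keep only the edges of $G$ between them. W.h.p. there are $(1/2+o(1))m$ such edges, and all degrees are $r+o(np)$. Use $o(m)$ edits between $B$ and $C$ to make the number of edges exactly $r|B|$. With $B$ and $C$ as the two blocks, the spread is $o(m)$ and both means equal $r$. The second phase of the proof of Lemma 1 makes this graph $r$-regular with $o(m)$ further edits. □

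This release is l-diverse for every $l$ and every feasible labeling.

## 6 A matching lower bound

Throughout this section $k\ge2$ is fixed, $G=G(n,p)$ satisfies (1), and
$$\mu=n^2p,\qquad d=np^2.$$
Thus $G$ has about $\mu/2$ edges and $\mu d/6$ triangles. The central statement is the following.

**Theorem 4** (Price of triangles) *For every fixed $\varepsilon>0$, w.h.p. the following holds. For every k-anonymous release $H$ there is a set $P\subseteq G\cap H$ such that*

1. *$(k-1)|P|\le\operatorname{add}(H)+\varepsilon\mu$;*
2. *at most $\varepsilon\mu d$ triangles of $G\cap H$ have an edge outside $P$.*

We first show that the neighborhood isomorphisms send a typical edge of a triangle to only boundedly many places. We deduce the same for vertices, and use this to assign distinct fake edges to true ones. Finally we bound $|P|$ from below.

### 6.1 Properties of the random network

**Lemma 3** (Typical structure) *For every $\eta>0$ there is $\gamma>0$ such that w.h.p.:*

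(a) *$m=(1/2+o(1))\mu$ and $\Delta\le2np$. For any fixed $\alpha>0$, all disjoint sets $U,U'$ of size at least $\alpha n$ are joined by $(1+o(1))p|U||U'|$ edges.*

(b) *For every $S\subseteq G$, at most $2d|S|+o(\mu d)$ triangles of $G$ have an edge in $S$.*

(c) *For every vertex $x$, every $S\subseteq N_G(x)$ with $|S|\le\gamma np$ spans at most $\eta d|S|$ edges.*

*Proof* Part (a) follows from Chernoff's inequality and a union bound.

For (b), let $Y$ be the number of common neighbors of a given pair. It is independent of whether the pair is an edge, and its mean and variance are at most $d$. If $Y>2d$, then $Y\le2(Y-\mathbb EY)^2/d$. Hence $\mathbb E[Y\mathbf 1_{Y>2d}]\le2$. So the expected number of triangles containing an edge with more than $2d$ common neighbors is at most $\mu$. Since $d\to\infty$, Markov's inequality gives (b).

For (c), take $\gamma=\min\{1/\mathrm e,(2\eta/\mathrm e)^2\}$. Let $1\le s\le\gamma np$ and $u=s/(np)$. For large $n$, the expected number of violating pairs $(x,S)$ with $|S|=s$ is at most
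$$n\left[\frac{\mathrm e}{u}\left(\frac{\mathrm eu}{2\eta}\right)^{\eta d}\right]^s\le n\,u^{(\eta d/2-2)s}\le n\,u^{8s}.$$
The function $s\log(np/s)$ increases for $s\le np/\mathrm e$, so $u^s\le1/(np)\le n^{-1/2}$. The sum over $s$ is therefore at most $n^{-2}$. □

To accommodate fake vertices, fix a set $W\supseteq V$ of size $n^3$. Let $\Omega$ be the set of unordered pairs in $W$. Given a graph $\Lambda$ with vertex set $\Omega$, call an edge of $G$ *crowded* if one of its $\Lambda$-neighbors is also an edge of $G$.

**Lemma 4** (Few coincidences) *Fix $D\ge1$ and $\theta>0$. Let $\mathcal F$ be a family of graphs on $\Omega$ with maximum degree at most $D$. Suppose that $\mathcal F$ does not depend on $G$ and that $\log|\mathcal F|=O((n/p)\log n)$. W.h.p., for every $\Lambda\in\mathcal F$, at most $\theta\mu$ edges of $G$ are crowded.*

*Proof* The crowded edges induce a subgraph of $\Lambda$ without isolated vertices. If there are more than $\theta\mu$ of them, this subgraph has a matching of size $j=\lceil\theta\mu/(2D)\rceil$. At most $Dn^2$ edges of $\Lambda$ join two pairs contained in $V$. For a fixed $\Lambda$ and large $n$, the probability of such a matching is at most
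$$\left(\frac{\mathrm eDn^2}{j}\right)^jp^{2j}\le\left(\frac{2\mathrm eD^2p}{\theta}\right)^j\le p^{j/2}.$$
A union bound finishes the proof, because
$$\frac{(n/p)\log n}{\mu\log(1/p)}=\frac{\log n}{d\log(1/p)}\to0.$$
Indeed, this ratio is at most $4/d$ if $p\le n^{-1/4}$, and otherwise $d\ge\sqrt n$. □

### 6.2 Coding the neighborhood isomorphisms

Let $H$ be a k-anonymous release, and put $J=G\cap H$. If $\operatorname{add}(H)\ge(k-1)m$, Theorem 4 holds with $P=J$. We therefore assume $|H|\le km\le k\mu$.

Isolated vertices of $H$ will play no role. There are at most $2k\mu$ others, so after renaming fake vertices we may assume that all of them lie in $W$. Divide the non-isolated vertices into *blocks* of equivalent vertices, each of size between $k$ and $2k-1$. Write $[v]$ for the block of $v$.

By identifying the neighborhoods in each block with one of them, choose neighborhood isomorphisms
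$$\varphi_{vw}:N_H(v)\to N_H(w)\quad(w\in[v])$$
such that $\varphi_{vv}$ is the identity and $\varphi_{wu}\circ\varphi_{vw}=\varphi_{vu}$.

In Lemmas 5 and 6, "w.h.p." refers to an event that depends on $G$ alone. On that event, the conclusion holds for all such $H$, all blocks and all isomorphisms. An *ordered triangle* is a triple $(v,x,y)$ of vertices that are pairwise adjacent in $J$.

**Lemma 5** (Lists for edges) *For every $\theta>0$ there is $M$ such that w.h.p. there are sets $U(e)\subseteq W$, for $e\in J$, of size at most $2M$ with the following property. All but $\theta\mu d$ ordered triangles $(v,x,y)$ satisfy*
$$\varphi_{vw}(x)\in U(xy)\quad\text{for all }w\in[v]. \tag{3}$$

*Proof* Put $\beta=\theta/(25+4k)$ and $M=\lceil k/\beta\rceil$. We maintain a partition of $\Omega$, starting with singletons. To *apply* $(v,w)$, where $v\in V$ and $w\in[v]$, merge the parts of $\{x,y\}$ and $\{\varphi_{vw}(x),\varphi_{vw}(y)\}$ for every pair $\{x,y\}\subseteq N_J(v)$, whether or not it is an edge. Isomorphisms preserve edges and non-edges. Hence each part is always contained in $H$ or disjoint from $H$.

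Call an edge of $J$ *small* if its current part has at most $M$ members. Say that $(v,w)$ *displaces* a small edge $e\subseteq N_J(v)$ if $\varphi_{vw}(e)$ lies in a different part. As long as some $(v,w)$ displaces more than $\beta\mu d/n$ edges, apply it.

Each step increases
$$\sum_{e\in J}\min\{\text{size of the part of }e,\ M+1\}$$
by more than $\beta\mu d/n$. This sum is at most $(M+1)\mu$. So the process stops after at most $T=(M+1)/(\beta p^2)$ steps.

The final partition is generated by at most $T$ injections, each from a subset of $V$ of size at most $2np$ into $W$. The family of all partitions generated in this way does not depend on $G$ or $H$. The logarithm of its size is $O(Tnp\log n)=O((n/p)\log n)$.

For each partition in the family, fix a subdivision of every part with more than $M$ members into *cells* of size between $M$ and $2M$. Let $\Lambda$ join the members of each cell to one another. By Lemma 4, w.h.p. each such $\Lambda$ has at most $\beta\mu$ crowded edges.

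Consider our final partition. An edge of $J$ that is not small lies in a cell contained in $H$. There are at most $k\mu/M\le\beta\mu$ such cells, and each contains at most one uncrowded edge of $G$. So at most $2\beta\mu$ edges of $J$ are not small.

For a small edge $e$, let $U(e)$ consist of the endpoints of the pairs in its part. For other edges let $U(e)=\emptyset$. If (3) fails, then $xy$ is not small or is displaced by some $(v,w)$. By Lemma 3(b), the first case covers at most $(24\beta+o(1))\mu d$ ordered triangles. By the stopping rule, the second covers at most $2\cdot2kn\cdot\beta\mu d/n=4k\beta\mu d$. The total is at most $\theta\mu d$. □

The list in (3) depends on $y$. We remove this dependence using the sparsity of small subsets of $N_G(x)$.

**Lemma 6** (Lists for vertices) *For every $\theta>0$ there is $K$ such that w.h.p. there are sets $L(x)\subseteq W$, for $x\in V$, of size at most $K$ with the following property. All but $\theta\mu d$ ordered triangles $(v,x,y)$ satisfy*
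$$\varphi_{vw}(x)\in L(x)\quad\text{for all }w\in[v]. \tag{4}$$

*Proof* Apply Lemma 5 with $\theta/2$, and put $h=2M+2k$. For $x\in V$ and $u\in W$, define
$$S(x,u)=\{z\in N_J(x):\ u\in U(xz)\ \text{ or }\ u=\varphi_{zw}(x)\text{ for some }w\in[z]\}.$$
For a given $x$, each $z$ lies in at most $h$ of these sets. Hence $\sum_u|S(x,u)|\le2hnp$.

Take $\gamma$ from Lemma 3 with $\eta=\theta/(8h)$, and set
$$L(x)=\{u:|S(x,u)|>\gamma np\}.$$
Then $|L(x)|\le K:=2h/\gamma$.

Suppose that $(v,x,y)$ satisfies (3), but $u=\varphi_{vw}(x)\notin L(x)$ for some $w\in[v]$. Then both ends of the edge $vy$ lie in $S(x,u)$, which has size at most $\gamma np$. By Lemma 3(c), the number of such ordered triangles is at most
$$\sum_x\sum_u2\eta d\,|S(x,u)|\le4h\eta\mu d=\theta\mu d/2.$$
Adding the exceptions to (3) proves the lemma. □

### 6.3 Counting the fake edges

*Proof of Theorem 4* Apply Lemma 6 with $\theta=\varepsilon/6$.

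**Removing popular images.** Call $u\in W$ a *hub* if it lies in more than $D=4kK/\theta$ of the lists $L(x)$. There are at most $Kn/D$ hubs. Let $X$ consist of the hubs and all vertices that share a block with a hub. Then $|X|\le\theta n/2$, so at most $\theta\mu$ edges of $G$ meet $X$.

Define a graph $Q$ on $W\setminus X$ by joining two distinct vertices if they share a block or one is on the list of the other. Its maximum degree is at most $2k+K+D$. Call two vertices of $Q$ *close* if their distance is at most 2, including distance 0. Each vertex is close to at most $D'$ vertices, for a constant $D'$.

Let $\Lambda$ join two distinct pairs in $V$ if they can be written as $\{x,y\}$ and $\{x',y'\}$ with $x$ close to $x'$ and $y$ close to $y'$. Its maximum degree is at most $D'^2$. It is determined by the restriction of closeness to $V$. There are only $\exp(O(n\log n))$ symmetric relations on $V$ in which each vertex has at most $D'$ partners. Lemma 4, applied to the family arising from all these relations, shows that at most $\theta\mu$ edges of $G$ are crowded.

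**The set $P$.** Let $P$ consist of the edges $e\in J$ such that:

- $e$ avoids $X$, is not crowded, and has ends that are not close;
- $e$ has an orientation $(v,x)$ that satisfies (4).

Fix one such orientation for each $e\in P$.

At most $2\theta\mu+D'n$ edges violate the first condition. By Lemma 3(b), they lie in at most $(4\theta+o(1))\mu d$ triangles. A triangle of $J$ with an edge that violates the second condition has an ordering that is exceptional in Lemma 6. This proves assertion 2.

**Distinct copies.** For $e=(v,x)\in P$ and $w\in[v]$, define the *copy*
$$e_w=\{w,\varphi_{vw}(x)\}\in H.$$
We claim that $(e,w)\mapsto e_w$ is injective. Suppose that $e_w=e'_{w'}$, where $e'=(v',x')$.

If $w=w'$, then $v'\in[v]$ and $x'=\varphi_{vv'}(x)\in L(x)$. So $v$ is close to $v'$, and $x$ is close to $x'$. Since $e$ is not crowded, $e=e'$.

If $w\ne w'$, then $w=\varphi_{v'w'}(x')\in L(x')$ and $w'=\varphi_{vw}(x)\in L(x)$. Both $w$ and $w'$ lie outside $X$, because they share blocks with $v$ and $v'$. Thus $v$ is close to $x'$ through $w$, and $x$ is close to $v'$ through $w'$. Again $e=e'$. Orientations are fixed, so $x'=x$. Then the ends of $e$ are close, a contradiction. This proves the claim.

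There are at least $(k-1)|P|$ copies $e_w$ with $w\ne v$, and each differs from $e=e_v$. If such a copy belonged to $G$ and avoided $X$, it would make $e$ crowded. So each is either an added edge or one of the at most $\theta\mu$ edges of $G$ that meet $X$. This proves assertion 1. □

*Proof of Corollary 2* Apply Theorem 4 with $k=2$. Since $\operatorname{add}(H)=0$, we have $|P|\le\varepsilon\mu$. By Lemma 3(b), $H$ has at most $(3\varepsilon+o(1))\mu d$ triangles, and $\varepsilon$ is arbitrary. □

### 6.4 From triangles to the trade-off curve

We use the following theorem of Füredi and Maleki [6, Theorem 7 of the arXiv version]. If a graph on $t$ vertices has $q>t^2/4$ edges, then there are reals $x,y,z\ge0$ with $x+y+z=1$ such that $q\le(x^2+2xy+2yz)t^2/2$ and at most $yzt^2$ edges lie in no triangle.

**Lemma 7** (Edges outside triangles) *A graph on $t$ vertices with at least $(1-\delta)t^2/2$ edges has at most $\nu(\delta)t^2/2$ edges that lie in no triangle.*

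*Proof* For $\delta\ge1/2$ this is Mantel's theorem, since those edges form a triangle-free graph. Let $\delta<1/2$ and take $x,y,z$ as above. Then $y^2+z^2+2xz\le\delta$, and we must show that $s=2yz$ is at most $\nu(\delta)$.

We may assume $s>0$. If $z>y$, exchanging $y$ and $z$ preserves $s$ and the last inequality. So we may assume $z\le1/2$. We have $y^2+z^2+2xz=f(z)$, where
$$f(u)=\frac{s^2}{4u^2}-u^2+2u-s,\qquad f'(u)=\frac{4u^3(1-u)-s^2}{2u^3}.$$
Since $s\le1/2$, there is a unique $c\in(0,1/2]$ with $4c^3(1-c)=s^2$, and it minimizes $f$ on this interval. For this $c$ we have $f(c)=g(c)$ and $s=\nu(g(c))$. Hence $g(c)\le\delta$ and $s\le\nu(\delta)$. □

The *density* of a graph between disjoint sets $U,U'$ is its number of edges between them divided by $|U||U'|$. The pair is *$(\zeta,p)$-regular* if passing to subsets of relative size at least $\zeta$ changes the density by at most $\zeta p$. We need two known facts about $G(n,p)$ under (1).

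**Property 1** (Sparse regularity for two graphs [12,15]) For all $\zeta>0$ and $t_0$ there is $T$ such that w.h.p. the following holds. For any two subgraphs of $G$, there is a partition of $V$ into $t$ parts, with $t_0\le t\le T$ and sizes differing by at most one, in which all but $\zeta t^2$ pairs of parts are $(\zeta,p)$-regular for both subgraphs.

**Property 2** (Triangle counting [2]) For every $\rho>0$ there are $\zeta_0,\xi_0>0$ such that, for every fixed $\alpha>0$, w.h.p. the following holds. Let $V_1,V_2,V_3$ be disjoint sets of a common size $s\ge\alpha n$. Suppose that $G'\subseteq G$ has density at least $\rho p$ between any $U\subseteq V_i$ and $U'\subseteq V_j$ with $i\ne j$ and $|U|,|U'|\ge\zeta_0s$. Then $G'$ has at least $\xi_0s^3p^3$ triangles with one vertex in each $V_i$.

Property 2 is Theorem 2.1 of [2] for triangles in a complete tripartite host, combined with a union bound over the at most $4^n$ choices of the sets.

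**Lemma 8** (Transfer) *For every $\varepsilon>0$ there is $\xi>0$ such that w.h.p. the following holds. If $P\subseteq J\subseteq G$, $|J|=(1-\delta)m$, and at most $\xi\mu d$ triangles of $J$ have an edge outside $P$, then $|P|\ge(\tau(\delta)-\varepsilon)m$.*

*Proof* We may assume $\delta\le1/2$. By uniform continuity, choose $\rho>0$ so that $\nu(u+8\rho)+6\rho\le\nu(u)+\varepsilon$ for all $u\ge0$. Take $\zeta_0,\xi_0$ from Property 2. Apply Property 1 to $P$ and $J\setminus P$ with $\zeta=\min\{\rho,\zeta_0/2\}$ and $t_0\ge1/\rho$. Put $\alpha=1/(2T)$ and $\xi=\xi_0\alpha^3$.

Form a graph $R$ on the $t$ parts as follows. A pair that is regular for both graphs is a *red* edge if $J\setminus P$ has density at least $2\rho p$ on it. It is a *blue* edge if it is not red and $P$ has density at least $2\rho p$ on it.

No red edge lies in a triangle of $R$. Otherwise, trim the three parts to size $\lfloor n/t\rfloor>\alpha n$, and use $J\setminus P$ on the red pairs and $P$ on the blue pairs. Property 2 then gives more than $\xi\mu d$ triangles of $J$ with an edge outside $P$.

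By Lemma 3(a), each pair of parts carries $(2+o(1))m/t^2$ edges of $G$. Up to $o(m)$, therefore, at most $\rho m$ edges lie inside parts and at most $2\rho m$ lie in irregular pairs. The regular pairs outside $R$ carry at most $(4\rho+o(1))m$ edges of $J$. It follows that
$$|R|\ge(1-\delta-8\rho)t^2/2.$$

By Lemma 7, there are at most $\nu(\delta+8\rho)t^2/2$ red edges. At most $(5\rho+o(1))m$ edges of $J\setminus P$ lie outside red pairs. Hence
$$|J\setminus P|\le\bigl(\nu(\delta+8\rho)+6\rho\bigr)m\le(\nu(\delta)+\varepsilon)m.$$
The lemma follows from $1-\delta-\nu(\delta)=\tau(\delta)$. □

*Proof of Theorem 2* Take $\xi$ from Lemma 8 with error $\varepsilon/(2k)$. Apply Theorem 4 with error $\min\{\xi,\varepsilon/6\}$, and let $J=G\cap H$. Since $\mu\le3m$ w.h.p.,
$$\operatorname{add}(H)\ge(k-1)|P|-\frac{\varepsilon\mu}{6}\ge(k-1)\Bigl(\tau(\delta)-\frac{\varepsilon}{2k}\Bigr)m-\frac{\varepsilon m}{2}\ge\bigl((k-1)\tau(\delta)-\varepsilon\bigr)m.\qquad\square$$

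## 7 Discussion and conclusions

For fixed $k$ and unlabeled networks of growing average degree, we determined the asymptotic worst-case trade-off between deletions and additions in neighborhood anonymization. Random networks satisfying (1) are extremal along the whole curve. On them, a publisher who only adds edges gains nothing to first order by settling for isomorphic neighborhoods instead of a global symmetry. Deletions can remove the dependence on $k$, but only when about half of the true edges are given up.

These are worst-case and random-case statements. A particular network may be much cheaper to anonymize, as the experiments in [16] illustrate, and we claim no approximation ratio for Algorithm 1. Our lower bound uses both parts of (1). The condition $np^2\to\infty$ puts a typical edge in many triangles, and $p\to0$ makes accidental coincidences between true edges negligible. The corresponding curves for constant $p$, for growing $k$, and for clustered networks of small degree remain to be found.
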